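\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\bf #1}}
\newtheorem{remark}{Remark}

\title{{\bf Computing local minimizers of the graph partitioning
quadratic program}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local minimizers of the continuous quadratic program for graph partitioning
are easy to recognize. This paper studies the cost of finding one.
For the diagonal proposed by Hager, Phan, and Zhang, the problem is shown to be
PLS-complete, even with positive edge weights. However, if the weights are
nonnegative and the diagonal is enlarged by a factor $1+\epsilon$, then an exact
local minimizer can be computed in $(n/\epsilon)^{O(\log n)}$ operations,
regardless of the size of the weights. For prescribed set sizes, the same bound
holds for the original diagonal when the heaviest edge at each vertex leads the
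others by a relative gap $\epsilon$. The algorithm applies to any submodular
function with a cardinality constraint, and in that setting the logarithm in the
exponent is proved to be necessary. For nonpositive weights, the problem remains
PLS-complete with a relative margin $1/n$ in the diagonal.
\end{abstract}

\section{Introduction}

Graph partitioning asks for a division of the vertices of a weighted graph into
two sets, with bounds on their sizes, which cuts as little weight as possible.
Hager and Krylyuk \cite{HK} showed that this problem is equivalent to a continuous
quadratic program (QP) containing a diagonal matrix $\m{D}$ that the user may
choose. Hager, Phan, and Zhang \cite{HPZ} based a branch and bound algorithm on
this QP, with upper bounds supplied by a descent method. They point out that local
optimality is easy to test in their program, unlike in a general QP, and they give
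a descent direction at each stationary point which fails the test. They do not ask
how much work is needed to \emph{reach} a local minimizer, or how this work depends
on $\m{D}$. These are the questions studied here.

Earlier work on local minimization is of two kinds, hardness results and
approximation schemes. Ahmadi and Zhang \cite{AZ} show that finding a local
minimizer of a quadratic over a polytope is NP-hard, and this remains true on a
box with two negative eigenvalues \cite{Land}. Fearnley, Goldberg, Hollender, and
Savani \cite{FGHS} show that finding a stationary point is CLS-complete. Johnson,
Papadimitriou, and Yannakakis \cite{JPY} introduce the class PLS of discrete local
search problems, and Sch\"affer and Yannakakis \cite{SY} prove that it is
PLS-complete to find a cut which no flip improves, or a bisection which no swap
improves. The approximation schemes of Ye \cite{Ye} and of Orlin, Punnen, and
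Schulz \cite{OPS} measure the error against the whole objective function. When the
weights vary widely, such an error says nothing about the light vertices, and the
computed point need not be a local minimizer. Errors measured separately at each
vertex occur in game theory. There, approximate pure equilibria are PLS-hard to
find in general congestion games \cite{SV}, while in cut games they can be found
within a factor of about 3 \cite{BCK}, later improved to about 2.74 \cite{CJ}.

In this paper, we show that the diagonal given in \cite{HPZ} lies at a threshold.
For this diagonal, finding a local minimizer is PLS-complete. Once it is enlarged
by a relative margin $\epsilon$, and provided the weights are nonnegative, an exact
local minimizer can be found in $(n/\epsilon)^{O(\log n)}$ operations. The
enlargement does not affect the equivalence with graph partitioning. The standard
estimate for a descent method in this situation is proportional to the spread of
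the weights, and so is exponential in the length of the input. Our algorithm
removes the dependence on the weights by combining swaps with minimum cuts. It uses
only the submodularity of the cut function, and we prove that the corresponding
problem for submodular functions has query complexity $n^{\Theta(\log n)}$. We also
show that the sign restriction cannot be dropped. As a by-product, approximate pure
equilibria of cut games have no fully polynomial approximation scheme unless all of
PLS is solvable in polynomial time.

Section \ref{QP} recalls the QP and proves hardness for the standard diagonal.
Section \ref{CD} develops the algorithm, and Section \ref{graphs} applies it to
graphs. Section \ref{lower} contains the two lower bounds.

{\bf Notation.} We write $\m{1}$ for the all-ones vector and $\m{e}_i$ for the
$i$-th coordinate vector; gradients are rows. The sets $S\cup\{i\}$ and
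$S\setminus\{j\}$ are abbreviated $S+i$ and $S-j$, and $t_+=\max\{t,0\}$.
A search problem is called PLS-complete if it is equivalent, under polynomial time
reductions, to a complete problem in PLS. Operation counts treat arithmetic and
comparisons as single steps. For rational data they are multiplied by a polynomial
in the input length.

\section{The quadratic program and its local minimizers}
\label{QP}

Let $\m{A}=(a_{ij})$ be the symmetric weight matrix, with zero diagonal, of a graph
on $n$ vertices. We assume throughout that there are no isolated vertices, so that
\[
m_i=\max_j |a_{ij}|>0 ,
\]
and we let $\m{M}$ be the diagonal matrix with entries $m_i$. For integers
$0\le l\le u\le n$, the program of \cite{HK,HPZ} is
\begin{equation}\label{Q}
\begin{array}{c}
\mbox{minimize }\;\; f(\m{x})=(\m{1}-\m{x})\tr(\m{A}+\m{D})\m{x}\\[4pt]
\mbox{subject to }\;\;\m{0}\le\m{x}\le\m{1},\quad l\le\m{1}\tr\m{x}\le u .
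\end{array}
\end{equation}
If $\m{x}$ is the indicator vector of $S$, then $f(\m{x})$ is the weight $F(S)$ of
the edges leaving $S$. Call $\m{D}$ \emph{admissible} if
\[
d_{ii}+d_{jj}\ge 2a_{ij}\quad\mbox{and}\quad d_{ii}\ge0\qquad\mbox{for all } i,j .
\]
For admissible $\m{D}$, any feasible point can be rounded in polynomial time to a
feasible binary point without increasing $f$ \cite[Cor.~2.2]{HPZ}. When
$\m{A}\ge\m{0}$, the admissible diagonal exhibited in \cite{HPZ} is $\m{D}=\m{M}$.

Let $\m{x}$ be the indicator of a feasible set $S$. A \emph{move} at $\m{x}$ is a
vector $\m{v}$ of the form $\m{e}_i-\m{e}_j$, $\m{e}_i$, or $-\m{e}_j$, with
$i\notin S$ and $j\in S$, for which $\m{x}+\m{v}$ is feasible. The moves generate
the cone of feasible directions. Since $f$ is quadratic,
\begin{equation}\label{taylor}
\nabla f(\m{x})\m{v}=f(\m{x}+\m{v})-f(\m{x})+\kappa(\m{v}),
\qquad \kappa(\m{v})=\m{v}\tr(\m{A}+\m{D})\m{v}.
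\end{equation}
Here $\kappa(\m{e}_i-\m{e}_j)=d_{ii}+d_{jj}-2a_{ij}$ and
$\kappa(\pm\m{e}_i)=d_{ii}$. At a binary point, the optimality conditions of
\cite{HK}, restated in \cite[Sec.~5]{HPZ}, take the following form.

\begin{proposition}\label{opt}
Let $\m{D}$ be admissible. A feasible binary $\m{x}$ is a local minimizer of
$(\ref{Q})$ if and only if every move satisfies $\nabla f(\m{x})\m{v}\ge0$, with
equality only when $\kappa(\m{v})=0$. If all these inequalities are strict, then
$\m{x}$ is a strict local minimizer.
\end{proposition}

By (\ref{taylor}), a partition which no move improves is a local minimizer. Hence,
finding a local minimizer reduces to a problem in PLS. The QP generally has many
other local minimizers, so hardness does not follow formally from \cite{SY}.
Nevertheless, the familiar device of complementing the weights still works.

\begin{theorem}\label{tight}
Finding a local minimizer of $(\ref{Q})$ is PLS-complete, even if $l=u=n/2$, all
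edge weights are positive, and $\m{D}=\m{M}$.
\end{theorem}

\begin{proof}
By \cite{SY}, it is PLS-complete to find a \emph{locally maximum cut} of a graph
with positive integer weights, that is, a cut which cannot be increased by flipping
one vertex. Double all the weights, and attach to each vertex a new leaf by an edge
of weight 1. A locally maximum cut of the new graph restricts to one of the old
graph. All weighted degrees are now odd, so every flip changes the cut weight.

Suppose the new graph has $p$ vertices and weight matrix $\m{B}$. Pad $\m{B}$ with
$p+2$ zero rows and columns, so that $n=2p+2$. Let $K=1+\max b_{ij}$ and
$a_{ij}=K-b_{ij}$ for $i\ne j$. Then $\m{M}=K\m{I}$ and
$\m{A}+\m{M}=K\m{1}\m{1}\tr-\m{B}$. On the feasible set,
\[
f(\m{x})=K(p+1)^2-g(\m{y}),\qquad g(\m{y})=(\m{1}-\m{x})\tr\m{B}\m{x},
\]
where $\m{y}$ consists of the first $p$ components of $\m{x}$. The other $p+2$
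components have a sum between $1$ and $p+1$, so they can absorb any small change
in $\m{y}$. Thus if $\m{x}$ is a local minimizer, then $\m{y}$ is a local maximizer
of $g$ on the unit cube.

Restrict $g$ to the face containing $\m{y}$ in its relative interior. Its gradient
vanishes at $\m{y}$, and its Hessian is negative semidefinite with zero diagonal.
Hence, $g$ is constant on this face. Since every flip changes $g$, the face is a
vertex. Since $g$ is affine along each edge of the cube, $\m{y}$ is a locally
maximum cut.
\end{proof}

\section{Descent algorithm for submodular functions}
\label{CD}

In this section, $V$ is a set with $n$ elements and $F$ is any submodular function
on its subsets:
\[
F(X\cup Y)+F(X\cap Y)\le F(X)+F(Y).
\]
Each element has a given \emph{influence} $w_i>0$ for which
\begin{equation}\label{infl}
|F(X+i)-F(X)|\le w_i\qquad\mbox{for all } X .
\end{equation}
For $0<\delta\le1$, we say that $S$ is \emph{$\delta$-stable} if
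\begin{equation}\label{stable}
F(S+i-j)>F(S)-\delta(w_i+w_j)\qquad\mbox{for all } i\notin S,\ j\in S .
\end{equation}
The tolerance for a swap depends only on the two elements involved.

The plan is to freeze the elements of large influence and to stabilize the others
recursively. Any swap that still violates (\ref{stable}) then involves a frozen
element, so it has a substantial gain. The difficulty is that $F$ may have far to
fall in comparison with this gain. To bound the number of rounds, we store one
auxiliary set for each value of the influence.

\subsection{Cores}

For $\gamma>0$, let $F_\gamma(X)=F(X)+2\gamma|X|$. A set $C$ is a
\emph{$\gamma$-core} if $F_\gamma(C)\le F_\gamma(X)$ for every $X\subset C$. The
empty set is a $\gamma$-core.

\begin{lemma}\label{core}
Let $C$ be a $\gamma$-core.
\begin{itemize}
\item[{\rm (a)}] Every $i\in C$ has $w_i\ge2\gamma$.
\item[{\rm (b)}] $F(X\cup C)\le F(X)-2\gamma|C\setminus X|$ for every $X\subset V$.
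\item[{\rm (c)}] If $C'$ minimizes $F_\gamma(X)$ subject to
$C\subset X\subset C\cup T$, then $C'$ is a $\gamma$-core and
$F_\gamma(C')\le F_\gamma(T)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $F_\gamma(C)\le F_\gamma(C-i)$ and (\ref{infl}). By
submodularity,
\[
F_\gamma(X\cup C)\le F_\gamma(X)+F_\gamma(C)-F_\gamma(X\cap C)\le F_\gamma(X),
\]
which is (b). This inequality also shows that $C'$ minimizes $F_\gamma$ over all
subsets of $C\cup T$, which gives (c).
\end{proof}

The set $C'$ can be computed in strongly polynomial time \cite{Sch}. For a cut
function, this is a minimum $s$--$t$ cut problem. Improving a partition by a flow
computation within a given set is an established heuristic; see, for example,
\cite{LR}.

\subsection{The algorithm}

The input is $V$, $F$, and a starting set $S$. Each recursive call has its own
collection of cores.
\medskip

\begin{itemize}
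\item[]\hspace{-.2in}{\bf Core descent (CD)}

\item[0.] If $|S|>|V|/2$, work with $V\setminus S$ and the function
$X\mapsto F(V\setminus X)$, and complement the answer. Let $k=|S|$. If $k=0$,
return $S$. Let $q=\lceil k/3\rceil$, and let $\gamma_0$ be the $k$-th smallest
influence in $V$. Set $C_\gamma=\emptyset$ for each $\gamma\in\{w_i:i\in V\}$.

\item[1.] Let $\gamma$ be the maximum of $\gamma_0$ and the $q$-th largest
influence in $S$, and let $T=\{i\in S:w_i>\gamma\}$. If $|C_\gamma|<q$, replace
$C_\gamma$ by a minimizer of $F_\gamma(X)$ subject to
$C_\gamma\subset X\subset C_\gamma\cup T$.

\item[2.] If $|C_\gamma|\ge q$, exchange $|C_\gamma\setminus S|$ elements of
$S\setminus T$ for the elements of $C_\gamma\setminus S$, and go to step 1.

\item[3.] If $F(S)>F(C_\gamma)+k\gamma$, replace $S$ by $C_\gamma$ together with
$k-|C_\gamma|$ elements of influence at most $\gamma_0$, and go to step 1.

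\item[4.] Let $H=\{i\in V:w_i\ge\gamma\}$. Apply CD to the ground set
$V\setminus H$, the function $X\mapsto F(X\cup(S\cap H))$, and the starting set
$S\setminus H$. Replace $S\setminus H$ by the result. If $S$ is now
$\delta$-stable, return it. Otherwise, make a swap which violates (\ref{stable}),
and go to step 1.
\end{itemize}
\medskip

\begin{theorem}\label{main}
Algorithm CD returns a $\delta$-stable set which has the same size as the starting
set and no larger value of $F$. It uses $(n/\delta)^{O(\log n)}$ operations and
evaluations of $F$, and polynomial storage.
\end{theorem}

\begin{proof}
Complementation in step 0 preserves submodularity, (\ref{infl}), and stability. The
restriction in step 4 preserves submodularity and (\ref{infl}). We use induction
on $k$. By the choice of $\gamma$, we always have $|T|\le q-1$. By
Lemma \ref{core}(c), each $C_\gamma$ remains a $\gamma$-core. It only grows, and
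its size never exceeds $2q-2$.

First consider step 2. By Lemma \ref{core}(a), $C_\gamma\cap S\subset T$. Put
$r=|C_\gamma\setminus S|$. Since $|T|+r\le3q-3\le k$, the exchange is possible. By
Lemma \ref{core}(b), adding the new elements lowers $F$ by at least $2\gamma r$.
Removing the old ones raises it by at most $\gamma r$. Hence, $F(S)$ does not
increase. Afterwards, $S$ contains $q$ elements of influence at least $2\gamma$, so
the next value of $\gamma$ is larger. Therefore, at most $n$ consecutive iterations
end in step 2.

In step 3, there are at least $k$ elements of influence at most
$\gamma_0\le\gamma$, and none of them lies in $C_\gamma$. The new set has value at
most $F(C_\gamma)+k\gamma$, so $F(S)$ decreases.

In step 4, if $\gamma=\gamma_0$, then $|V\setminus H|<k$. If $\gamma>\gamma_0$,
then $|S\setminus H|\le k-q$. In either case, the value $k'$ obtained in step 0 of
the recursive call satisfies
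\begin{equation}\label{shrink}
k'\le 2k/3 .
\end{equation}
By induction, the call does not increase $F$, and afterwards (\ref{stable}) holds
whenever $i,j\notin H$. A swap which violates (\ref{stable}) therefore involves an
element of $H$, and it lowers $F$ by at least $\delta\gamma$.

Thus $F(S)$ never increases. We now count the iterations which pass step 2. Charge
each of them to the current pair $(\gamma,C_\gamma)$. Since $|C_\gamma|<q$ and
cores only grow, there are at most $nq$ pairs. Fix one of them, say $(\gamma,C)$.
At most one of its iterations ends in step 3, because the inequality
$F(S)\le F(C)+k\gamma$ persists once it holds. In an iteration which reaches
step 4, the minimization in step 1 has just been performed, so
$F_\gamma(C)\le F_\gamma(T)$. Consequently, on entry to step 4,
\[
F(C)+k\gamma\;\ge\;F(S)\;\ge\;F(T)-(k-|T|)\gamma\;\ge\;F(C)-2k\gamma .
\]
Each such iteration either terminates or lowers $F$ by at least $\delta\gamma$, so
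there are at most $3k/\delta+1$ of them.

Altogether, at most $5nk^2/\delta$ iterations pass step 2. Hence, CD terminates
after at most this many recursive calls, and its remaining work is polynomial in
$n/\delta$. By (\ref{shrink}), the recursion has depth $O(\log n)$. This gives the
stated bounds.
\end{proof}

\section{Local minimizers for nonnegative weights}
\label{graphs}

When $\m{A}\ge\m{0}$, the cut function $F$ is submodular, and (\ref{infl}) holds
with $w_i=nm_i$. By (\ref{taylor}), the curvature $\kappa$ can absorb the tolerance
in (\ref{stable}). We give two situations where this yields an exact local
minimizer.

\subsection{Enlarged diagonal}

The first result applies in particular to the diagonal $\m{D}=(1+\epsilon)\m{M}$.

\begin{theorem}\label{margin}
Suppose that $\m{A}\ge\m{0}$, $0<\epsilon\le1$, and $\m{D}-\epsilon\m{M}$ is
admissible. Given any feasible $\m{x}_0$, a binary strict local minimizer $\m{x}$
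of $(\ref{Q})$ with $f(\m{x})\le f(\m{x}_0)$ can be computed in
$(n/\epsilon)^{O(\log n)}$ operations and polynomial storage.
\end{theorem}

\begin{proof}
Round $\m{x}_0$ to a binary point without increasing $f$. Add to the ground set
$u-l$ slack elements which have no effect on $F$, and give each of them the
influence $\min_i w_i$. Use slack elements to bring the starting set to size $u$.
Apply CD with $\delta=\epsilon/(2n)$, and let $\m{x}$ be the indicator of the
vertices in the result.

If $\m{v}=\m{e}_i-\m{e}_j$ is a move, then by (\ref{stable}),
\[
f(\m{x})-f(\m{x}+\m{v})<\epsilon(m_i+m_j)\le\kappa(\m{v}).
\]
A move $\m{v}=\pm\m{e}_i$ corresponds to a swap of $i$ with a slack element, so
\[
f(\m{x})-f(\m{x}+\m{v})<2\delta w_i=\epsilon m_i\le\kappa(\m{v}).
\]
By (\ref{taylor}), $\nabla f(\m{x})\m{v}>0$ for every move, and
Proposition \ref{opt} applies.
\end{proof}

\subsection{Standard diagonal}

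In the proof of Theorem \ref{tight}, many edges at each vertex tie for the largest
weight. The next result shows that ties, or near ties, are the source of the
hardness.

\begin{theorem}\label{gap}
Suppose that $\m{A}\ge\m{0}$, $\m{D}=\m{M}$, $l=u$, and $0<\epsilon\le1$. If at
each vertex $i$, all edges but one have weight at most $(1-\epsilon)m_i$, then a
binary local minimizer of $(\ref{Q})$ can be computed in
$(n/\epsilon)^{O(\log n)}$ operations.
\end{theorem}

\begin{proof}
Write $\kappa_{ij}=m_i+m_j-2a_{ij}$. Call $i$ and $j$ \emph{partners} if
$a_{ij}=m_i=m_j$, in which case $\kappa_{ij}=0$. A vertex has at most one partner.
If distinct vertices $i$ and $j$ are not partners and $m_i\ge m_j$, then
$a_{ij}\le(1-\epsilon)m_i$. Hence,
\begin{equation}\label{nonpartner}
\kappa_{ij}\ge\epsilon m_i\ge\epsilon(m_i+m_j)/2 .
\end{equation}

Compute a $\delta$-stable set $S$ of size $u$ with $\delta=\epsilon/(8n)$. By
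(\ref{taylor}) and (\ref{nonpartner}), $f$ has a positive derivative along every
swap of nonpartners. If no swap of partners lowers $F$, then $S$ gives a local
minimizer by Proposition \ref{opt}.

Otherwise, let $S'=S+i-j$, where $i$ and $j$ are partners and $F(S')<F(S)$. We
claim that $S'$ gives a local minimizer. Let $m=m_i=m_j$, and let $\mu$ be the
gradient of $f$ at the indicator of $S'$. By (\ref{taylor}) and the stability
of $S$,
\[
0<\mu_j-\mu_i=F(S)-F(S')<\epsilon m/4 .
\]
If $p\notin S'$ and $p\ne j$, then $S'+p-i=S+p-j$. Therefore,
\[
\mu_p-\mu_i>F(S+p-j)-F(S)+\kappa_{pi}>3\epsilon m/8 .
\]
If $r\in S'$ and $r\ne i$, then $S'+j-r=S+i-r$, and in the same way
$\mu_j-\mu_r>3\epsilon m/8$. Finally,
\[
\mu_p-\mu_r=(\mu_p-\mu_i)+(\mu_j-\mu_r)-(\mu_j-\mu_i)>0 .
\]
Thus every move at $S'$ has a positive derivative.
\end{proof}

\begin{remark}\rm
Suppose each weight is multiplied by an independent factor, uniform on
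$[1,1+\sigma]$, where $0<\sigma\le1$. Two given edges then have relative gap below
$\epsilon$ with probability $O(\epsilon/\sigma)$. Hence, Theorem \ref{gap} applies
with $\epsilon=\sigma/n^4$, except with probability $O(1/n)$. Such a perturbation
changes the ratio of any two weights by at most a factor of 2.
\end{remark}

\section{Lower bounds}
\label{lower}

We show that the exponent in Theorem \ref{main} has the right order, and that
Theorem \ref{margin} does not extend to negative weights unless all of PLS can be
solved in quasi-polynomial time.

\subsection{Lower bound based on function evaluations}

Hidden random sets were used by Svitkina and Fleischer \cite{SF} to prove lower
bounds for submodular functions, and hidden paths were used by Aldous \cite{Ald}
for local search. We arrange hidden sets so that they form a counter with about
$\log n$ digits. Each nonzero digit occupies two thirds of the room left by the
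preceding digits.

\begin{theorem}\label{oracle}
There is a constant $c>0$ such that, for infinitely many $n$, the following holds.
A randomized algorithm which is given $k$, the influences, and an evaluation oracle
for a submodular $F$, and which finds a $(1/n)$-stable set of size $k$ with
probability at least $1/2$, needs $n^{c\log n}$ evaluations in the worst case.
\end{theorem}

\begin{proof}
{\it The hidden sets.} Let $L$ be a large integer, and put
\[
b=3^L,\qquad k=3b^2,\qquad k_d=k/3^d,\qquad \rho=k^2,\qquad c_j=\rho^{4(L-j)} .
\]
A \emph{word} is a sequence $\alpha=(j_1,a_1)\cdots(j_d,a_d)$ with
$1\le j_1<\cdots<j_d\le L$ and $1\le a_i\le b$. Its length is $|\alpha|=d$. There
are $(b+1)^L$ words, including the empty one. If $\alpha=\pi(j,a)$, then $\pi$ is
the \emph{parent} of $\alpha$ and $j$ is its \emph{level}. We also define
\[
\alpha'=\begin{cases}\pi(j,a-1)&\mbox{if } a>1,\\ \pi&\mbox{if } a=1,\end{cases}
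\qquad
\alpha''=\begin{cases}\alpha'(j+1,b)&\mbox{if } j<L,\\
\alpha'&\mbox{if } j=L.\end{cases}
\]
Given the level, either of these words determines $\alpha$.

For each triple $(j,a,d)$ with $1\le j,d\le L$ and $1\le a\le b$, take a separate
\emph{pool} of $2k^2$ elements, said to have level $j$. Let $V_j$ be the set of
elements of level $j$, and let $n_0$ be the total size of the pools. For each word
$\alpha=\pi(j,a)$ of length $d$, choose independently a uniformly random subset
$P_\alpha$ of the pool $(j,a,d)$ with $2k_d$ elements.

For a set $X$, let $x_\alpha=|X\cap P_\alpha|$. Let $I_\alpha=1$ if $X$ contains
$P_\beta$ for every nonempty prefix $\beta$ of $\alpha$, including $\alpha$ itself,
and let $I_\alpha=0$ otherwise. These sets $P_\beta$ have $k-k_{|\alpha|}$ elements
in all. Two words of length $d$ with the same parent have disjoint sets of total
size $4k_d>k_{d-1}$. It follows that
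\begin{equation}\label{chain}
\mbox{if } |X|\le k, \mbox{ the words with } I_\alpha=1
\mbox{ are the prefixes of a single word.}
\end{equation}

{\it The function.} The \emph{reward} of a word $\alpha=\pi(j,a)$ of length $d$ is
\begin{equation}\label{reward}
R_\alpha=c_j\Big[\rho^3a\,I_\pi\,(x_\alpha-k_d)_+
+\rho^2 I_{\alpha'}\,(x_\alpha-k_{d+1})_+
+\rho\,(1+|\alpha''|)\,I_{\alpha''}\,x_\alpha\Big],
\end{equation}
where the second term is omitted if $a=1$. Each term is a product of nonnegative,
nondecreasing, supermodular functions of $X$, and so is supermodular.

Let $B_j$ be the sum of the rewards of level $j$. It depends only on $X\cap U_j$,
where $U_j$ is the set of elements of level at most $j+1$. Put $s_j=|X\cap U_j|$.
If $s_j\le k$, then by (\ref{chain}) at most $Lb$ of these rewards are nonzero, so
$B_j\le 2Lb^2k\rho^3c_j\le\rho^5c_j$. Define
\[
F(X)=\sum_{j=1}^L\Big(c_j|X\cap V_j|+G_j(X)\Big),\qquad
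G_j(X)=\begin{cases}-B_j&\mbox{if } s_j\le k,\\
-2\rho^5c_j(s_j-k)^2&\mbox{if } s_j>k.\end{cases}
\]
For distinct $i,i'\in U_j\setminus X$, we have
\[
G_j(X+i+i')+G_j(X)\le G_j(X+i)+G_j(X+i').
\]
This follows from the supermodularity of $B_j$ if $s_j\le k-2$, from
$0\le B_j\le\rho^5c_j$ if $s_j=k-1$, and from $B_j\ge0$ and the convexity of the
square if $s_j\ge k$. Hence, $F$ is submodular.

An element of level $j$ affects $G_i$ only for $i\ge j-1$, so it satisfies
(\ref{infl}) with influence $5\rho^9n_0^2c_j$. Add \emph{idle} elements, which do
not affect $F$ and have the same influence as level $L$, until there are
$n=20\rho^9n_0^2=3^{O(L)}$ elements. In a $(1/n)$-stable set, every swap lowers $F$
by less than $c_j/2$, where $j$ is the smaller of the two levels involved, and idle
elements count as level $L$.

{\it The stable sets.} We claim that every $(1/n)$-stable set $X$ of size $k$
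contains $P_{(1,b)}$. Let $\sigma$ be the longest word with $I_\sigma=1$, and
suppose that $\sigma$ does not begin with $(1,b)$. Let $d=|\sigma|$, and let $Y$
consist of the $k_d$ elements of $X$ outside the sets of the prefixes of $\sigma$.
A \emph{candidate} is a word whose parent is a prefix of $\sigma$, but which is not
itself a prefix. Only prefixes and candidates can have nonzero rewards. They all
use different pools, and no candidate's set is contained in $X$.

The \emph{hold} on $y\in Y$ is $h(y)=F(X-y)-F(X)$. The \emph{pull} $p_\alpha$ of a
candidate of level $j$ is the increase in $R_\alpha-c_jx_\alpha$ when $x_\alpha$
grows by 1 and the indicators are kept fixed. By convexity, $p_\alpha\ge h(y)$ for
$y\in Y\cap P_\alpha$. Idle elements have hold 0. Any other hold or pull at
level $j$ has the form
\[
c_j(\rho^3t_3+\rho^2t_2+\rho t_1-1),\qquad
t_3\in\{0,a\},\quad t_2\in\{0,1\},\quad t_1\in\{0,1+|\alpha''|\} .
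\]
This is a nonzero multiple of $c_j$, of absolute value at most $\rho^4c_j/2$.
Removing $y$ changes no indicator, and adding an element decreases no reward. Thus
exchanging $y\notin P_\alpha$ for a new element of $P_\alpha$ lowers $F$ by at
least $p_\alpha-h(y)$. If positive, this difference is large enough to violate
stability. Hence,
\begin{equation}\label{hold}
h(y)\ge p_\alpha\quad\mbox{for every candidate } \alpha
\mbox{ and every } y\in Y\setminus P_\alpha .
\end{equation}

We next find a candidate $\beta$ with $I_{\beta''}=1$. If $\sigma$ does not end in
$(L,b)$, let $\beta$ be the word of level $L$ with $\beta'=\sigma$. Otherwise,
write $\sigma=\tau(i+1,b)\cdots(L,b)$ with $i$ as small as possible. Then $i\ge1$,
and we let $\beta$ be the word of level $i$ with $\beta'=\tau$. In both cases,
$p_\beta$ and the holds on $Y\cap P_\beta$ are at least $\rho(d+1)-1$. By
(\ref{hold}),
\begin{equation}\label{positive}
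h(y)\ge\rho(d+1)-1>0\qquad\mbox{for all } y\in Y .
\end{equation}
In particular, each element of $Y$ lies in the set of a candidate.

A positive hold determines its candidate $\alpha$. Indeed, it determines the level
$j$ and the digits $t_3,t_2,t_1$. If $t_3\ne0$, then $x_\alpha>k_{|\alpha|}$, which
forces $\alpha=\sigma(j,t_3)$. If $t_2\ne0$, then $\alpha'$ is the prefix of
$\sigma$ of level $j$. If $t_1\ne0$, then $\alpha''$ is the prefix of length
$t_1-1$. Now let $\alpha=\pi(j,a)$ be the candidate with the largest hold. By
(\ref{hold}), $Y\subset P_\alpha$. Hence, $x_\alpha=k_d$ and $|\alpha|\le d$, and
the hold has $t_3=0$. Moreover, $(j,a)\ne(L,1)$, since otherwise the hold would be
at most $\rho d-1$, contrary to (\ref{positive}).

Exchange an element of $P_\sigma$ for a new element of $P_\alpha$. The only
indicator switched off is $I_\sigma$, and the only rewards which can decrease are
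$R_\sigma$ and $R_\alpha$. The linear part of $F$ grows by at most $c_j$. If
$t_2\ne0$, then $k_d>k_{|\alpha|+1}$, so $\alpha'=\sigma$. If $t_1\ne0$ and $j=L$,
then again $\alpha'=\sigma$. Therefore, one of the following cases occurs.
\begin{itemize}
\item[(i)] $a>1$ and $\alpha'=\sigma$. The first term of $R_\alpha$ grows by
$\rho^3ac_j$. Its other terms lose at most $2k\rho^2c_j$, and $R_\sigma$ loses at
most $(\rho^3(a-1)+2\rho^2)c_j$.
\item[(ii)] $j<L$ and $\alpha''$ is a proper prefix of $\sigma$. Then $R_\alpha$
grows by at least $\rho c_j$. Since $\sigma$ has level greater than $j$,
$R_\sigma$ loses at most $c_j/2$.
\item[(iii)] $j<L$ and $\alpha''=\sigma$. Again $R_\sigma$ loses at most $c_j/2$,
and the third term of $R_\alpha$ loses at most $\rho(L+1)kc_j$. If $a>1$, then
$|\alpha|=d-1$ and the second term grows by $\rho^2c_j$. If $a=1$, then
$|\alpha|=d$ and the first term grows by $\rho^3c_j$.
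\end{itemize}
In each case $F$ drops by at least $c_j$. This contradicts stability and proves the
claim.

{\it The number of evaluations.} Give the empty word depth 0, and set
${\rm depth}(\alpha)={\rm depth}(\alpha'')+1$. This is well defined: if words are
read as $L$-digit numbers in base $b+1$, with digit $a_i$ in position $j_i$ from
the left, then $\alpha''<\alpha$. By downward induction on $j$, a word of level $j$
satisfies ${\rm depth}(\alpha)\ge{\rm depth}(\alpha')+b^{L-j}$, and hence
\[
{\rm depth}(\pi(j,b))\ge{\rm depth}(\pi)+b^{L-j+1}.
\]
In particular, the word $(1,b)$ has depth at least $b^L$.

Say that $X$ \emph{hits} $\alpha$ if $X$ has at most $k$ elements in the pool of
$\alpha$ and $x_\alpha\ge b$. A set chosen independently of $P_\alpha$ hits
$\alpha$ with probability at most $\binom{k}{b}(2k)^{-b}\le2^{-b}$. For $t\ge1$,
let $F^t$ be obtained from $F$ by deleting each term in (\ref{reward}) which
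involves a hidden set of depth greater than $t$. If $X$ hits no word of depth at
least $t$, then $F(X)=F^t(X)$. To see this, consider a deleted term of level $j$,
where $s_j\le k$. If its indicator involves a set of depth at least $t$, the
indicator is zero. Otherwise $\alpha$ has depth greater than $t$, and the term is
not the third one. It then vanishes because $x_\alpha<b=k_{L+1}$.

Consider a deterministic algorithm which makes fewer than $b^L$ evaluations, and
treat its output as one more query. Run it with the $t$-th query answered by $F^t$.
The $t$-th query is then independent of all hidden sets of depth at least $t$.
Except with probability $b^L(b+1)^L2^{-b}$, no $t$-th query hits such a word. In
that event, the run coincides with the run on $F$, and the output does not contain
$P_{(1,b)}$. The success probability therefore tends to zero. By averaging, the
same is true for randomized algorithms. Since $b^L=3^{L^2}$ and $n=3^{O(L)}$, the
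proof is complete.
\end{proof}

\subsection{Lower bound for negative weights}

If $\m{A}\le\m{0}$, as in the max-cut problem, then the zero diagonal is
admissible. Thus $\m{D}=\m{M}/n$ has the margin required in Theorem \ref{margin},
with $\epsilon=1/n$. The reduction below passes a certificate upward through a
sequence of scales, and checks it at each one. It uses Karp's encoding of a
satisfying assignment as a set of compatible labels \cite{Karp}. The counter is
related to the downward self-reduction of local search in \cite{HMR}.

\begin{theorem}\label{negative}
Finding a local minimizer of $(\ref{Q})$ is PLS-complete when $\m{A}\le\m{0}$,
$\m{D}=\m{M}/n$, $l=0$, and $u=n$.
\end{theorem}

\begin{proof}
{\it Networks.} A \emph{network} consists of binary units $v$, symmetric couplings
$J_{vv'}\ge0$, and thresholds $h_v>0$. The \emph{load} on $v$ is
$\lambda_v=\sum_{v'}J_{vv'}x_{v'}$. Put $s_v=h_v+\sum_{v'}J_{vv'}$. A state is
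\emph{$\epsilon$-settled} if
\[
x_v=1\ \Rightarrow\ \lambda_v\le h_v+\epsilon s_v,\qquad
x_v=0\ \Rightarrow\ \lambda_v\ge h_v-\epsilon s_v .
\]
Given a network, form a graph on the units and two terminals $t_0,t_1$, with
\[
a_{vv'}=-J_{vv'},\qquad a_{vt_0}=-2h_v,\qquad a_{vt_1}=-\sum_{v'}J_{vv'} .
\]
Join the terminals by a negative edge whose magnitude is more than twice the sum of
all the others. Add disjoint edges of weight $-1$ until $n\ge1/\epsilon$.

Since $f$ is strictly concave in each variable, a local minimizer is binary. By
(\ref{taylor}), flipping a vertex $i$ lowers $f$ by at most $m_i/n$. Thus the
terminals are on opposite sides, and after complementing if necessary, $x_{t_0}=0$
and $x_{t_1}=1$. Changing $x_v$ from 0 to 1 then changes $f$ by
$2(\lambda_v-h_v)$. Since $m_v\le2s_v$, the state is $\epsilon$-settled. It
therefore suffices to show that finding an $\epsilon$-settled state is PLS-hard,
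with $1/\epsilon$ polynomially bounded.

{\it Certificates.} Take an instance of locally maximum cut in which every cut $z$
has integer weight $0\le{\rm val}(z)<2^m$. Build a Boolean circuit of fan-in 2
which accepts a cut $z$ and an $m$-bit integer $\theta=\sum_{i<m}\theta_i2^i$
exactly when ${\rm val}(z)>\theta$. Suppose it has $G$ gates, counting the inputs.
A \emph{label} is a gate together with values for its input and output wires which
are consistent with that gate; the last gate must have output 1. Two labels
\emph{conflict} if they disagree on a wire. A set of labels without conflicts has
at most $G$ members. Those with exactly $G$ members are the accepting computations,
which we call \emph{certificates}. Let $N$ be the number of labels.

{\it Registers.} A register has units $y_\ell$ and $o_\ell$ for each label $\ell$,
and two flags $\phi$ and $\bar\phi$. We use the name of a unit also for its value.
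Each $y_\ell$ has an \emph{inhibitor} outside the register. The $r$-th register has
scale $J=\rho^{3r}$, where $\rho$ is chosen below, and the following data:
\[
\begin{array}{l|l}
\mbox{pair}&\mbox{coupling}\\ \hline
y_\ell \mbox{ and a conflicting unit}&2\rho^2J\\
y_\ell \mbox{ and } \bar\phi&\rho^2J\\
\bar\phi \mbox{ and } \phi&\rho J\\
o_\ell \mbox{ and } y_\ell;\ \ o_\ell \mbox{ and } \phi&J\\
y_\ell \mbox{ and its inhibitor}&2\rho^{-7}J
\end{array}
\qquad
\begin{array}{l|l}
\mbox{unit}&\mbox{threshold}\\ \hline
y_\ell&(\rho^2+1+\rho^{-7})J\\
\bar\phi&(G-\frac12)\rho^2J\\
\phi&\frac12\rho J\\
o_\ell&\frac32J
\end{array}
\]
A register is \emph{full} if $G$ of its units $y_\ell$ are on. One register
\emph{drives} another if its units $o_\ell$ are the inhibitors of the other's units
$y_\ell$.

In order of increasing scale, the registers are $T$ copies of $Z_0$, each driving
the next, followed by $Y_0,Z_1,Y_1,\ldots,Z_{m-1},Y_{m-1}$. The register $Z_j$ (the
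last copy, if $j=0$) drives $Y_j$ and, if $j<m-1$, also $Z_{j+1}$. Let $\phi_i$ and
$\bar\phi_i$ be the flags of $Y_i$. We impose the following patterns on $\theta$:
\[
\begin{array}{ll}
Z_j:&\theta_i=1 \mbox{ for } i<j,\qquad \theta_i=\phi_i \mbox{ for } i\ge j;\\
Y_j:&\theta_i=1 \mbox{ for } i<j,\qquad \theta_j=0,\qquad
\theta_i=\phi_i \mbox{ for } i>j .
\end{array}
\]
A constant is imposed by omitting from the register the input label with the
opposite value. Note that a driver retains every label of the register it drives.
The condition $\theta_i=\phi_i$ is imposed by declaring that the input label
$\theta_i=0$ conflicts with $\phi_i$, and that the input label $\theta_i=1$
conflicts with $\bar\phi_i$. These flags always belong to a register of larger
scale.

The inhibitors of the first register are outputs of a circuit of NOR gates, whose
inputs are the units $\phi$ and $o_\ell$ of the registers $Y_j$. This circuit
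computes
\[
\Theta=\sum_{j<m}\phi_j2^j .
\]
If $\Theta=0$, it lets $z$ be the empty cut. Otherwise, it reads $z$ from the
labels with $o_\ell=0$ in $Y_j$, where $j$ is the least index with $\phi_j=1$. It
then computes a better cut $z'$ by one flip, or takes $z'=z$ if there is none. Its
output for $\ell$ is 0 exactly when $\ell$ occurs in the computation on
$(z',\Theta)$. Let $T$ be the number of NOR gates, numbered in topological order.
Gate $g$ is a unit with coupling $\rho^{3T-g}$ to each of its one or two inputs,
and with threshold $\frac12\rho^{3T-g}$. Finally, put $\rho=20(N+T)$ and
$\epsilon=\rho^{-11}$. The construction takes polynomial time.

{\it Settled states.} Consider an $\epsilon$-settled state. Apart from its inputs,
gate $g$ has total coupling at most
$2\rho^{3T-g-1}+2N\rho^{-4}\le\frac14\rho^{3T-g}$. Hence, every gate computes
correctly.

In a register of scale $J$, each unit has $s_v\le\rho^3J$, so its tolerance
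$\epsilon s_v$ is at most $\rho^{-8}J$. The total coupling of a flag to the
registers of smaller scale is at most $4J/\rho$. The same bound holds for the
coupling of $o_\ell$ to the registers it drives, and for the coupling of any unit
to the gates which read it. Thus each of $\phi$, $\bar\phi$, and $o_\ell$ receives
a load of at most $J/4$ from outside its register. Comparing loads with thresholds
gives, in turn:
\begin{itemize}
\item[(a)] If $y_\ell=1$, then no unit conflicting with it is on.
\item[(b)] $\bar\phi=0$ if and only if the register is full. Indeed, its load is at
least $G\rho^2J$ in that case, and at most $((G-1)\rho^2+\rho+\frac14)J$ otherwise.
\item[(c)] $\phi=1-\bar\phi$, since the other units load $\phi$ by at most
$(N+\frac14)J$.
\item[(d)] $o_\ell=1-\phi\,y_\ell$.
\end{itemize}
Consequently, a full register holds a certificate which obeys its pattern, and the
labels of that certificate are exactly those with $o_\ell=0$. We also have:
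\begin{itemize}
\item[(e)] If the labels whose inhibitors are off form a certificate obeying the
pattern of the register, then the register is full.
\end{itemize}
For otherwise $\bar\phi=1$ and all $o_\ell=1$, which places a load $(\rho^2+1)J$ on
each $y_\ell$. An inhibitor which is on raises this load above the threshold by
$\rho^{-7}J$, so all labels outside the certificate are off. The labels in the
certificate then have no further load. They are below the threshold by
$\rho^{-7}J$, so they are all on, a contradiction.

If $\Theta>0$, the register from which $z$ is read has the pattern
$\theta=\Theta-1$. Hence, ${\rm val}(z)\ge\Theta$, and this also holds if
$\Theta=0$. Suppose that $z$ is not a locally maximum cut. Then
${\rm val}(z')>\Theta$, so $\Theta<2^m-1$, and there is a least index $j$ with
$\phi_j=0$. The patterns of $Z_0,\ldots,Z_j$ and $Y_j$ all say precisely that
$\theta=\Theta$. The first register is offered the certificate for $(z',\Theta)$.
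By repeated use of (e), all these registers are full. Thus $\phi_j=1$, a
contradiction. Therefore, $z$ is a locally maximum cut.
\end{proof}

\begin{remark}\rm
In the cut game with weights $-a_{ij}$, each vertex receives the weight of its cut
edges. If no vertex can multiply its payoff by more than $1+n^{-2}$, then flipping
$i$ gains less than $m_i/n$. By (\ref{taylor}) and Proposition \ref{opt}, the state
is then a local minimizer in Theorem \ref{negative}. Hence, finding a
$(1+n^{-2})$-approximate pure equilibrium of a cut game is PLS-complete.
\end{remark}

\section{Conclusions}

The cost of finding a local minimizer of the graph partitioning QP depends sharply
on the diagonal. For nonnegative weights, the problem is PLS-complete at
$\m{D}=\m{M}$, while at $\m{D}=(1+\epsilon)\m{M}$ it can be solved in
$(n/\epsilon)^{O(\log n)}$ operations. For nonpositive weights, it is still
PLS-complete with a margin $1/n$. Among algorithms which use only submodularity and
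function values, the exponent $\log n$ is optimal up to a constant factor. The
functions in that lower bound are not cut functions, so it remains open whether
Theorem \ref{margin} can be improved to polynomial time for graphs.

\begin{thebibliography}{99}

\bibitem{AZ}
{\sc A.~A. Ahmadi and J.~Zhang}, {\em On the complexity of finding a local
minimizer of a quadratic function over a polytope}, Math. Program., 195 (2022),
pp.~783--792.

\bibitem{Ald}
{\sc D.~Aldous}, {\em Minimization algorithms and random walk on the $d$-cube},
Ann. Probab., 11 (1983), pp.~403--413.

\bibitem{BCK}
{\sc A.~Bhalgat, T.~Chakraborty, and S.~Khanna}, {\em Approximating pure Nash
equilibrium in cut, party affiliation, and satisfiability games}, in Proc. ACM EC,
2010.

\bibitem{CJ}
{\sc I.~Caragiannis and Z.~Jiang}, {\em Computing better approximate pure Nash
equilibria in cut games via semidefinite programming}, in Proc. STOC, 2023.

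\bibitem{Land}
{\em The computational landscape of constrained cubic regularization and quadratic
programming}, arXiv:2612.28880, 2026.

\bibitem{FGHS}
{\sc J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani}, {\em The complexity
of computing KKT solutions of quadratic programs}, in Proc. STOC, 2024.

\bibitem{HK}
{\sc W.~W. Hager and Y.~Krylyuk}, {\em Graph partitioning and continuous quadratic
programming}, SIAM J. Discrete Math., 12 (1999), pp.~500--523.

\bibitem{HPZ}
{\sc W.~W. Hager, D.~T. Phan, and H.~Zhang}, {\em An exact algorithm for graph
partitioning}, arXiv:0912.1664, 2009.

\bibitem{HMR}
{\sc P.~Harsha, D.~Mitropolsky, and A.~Rosen}, {\em Downward self-reducibility in
TFNP}, in Proc. ITCS, 2023.

\bibitem{JPY}
{\sc D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis}, {\em How easy is local
search?}, J. Comput. System Sci., 37 (1988), pp.~79--100.

\bibitem{Karp}
{\sc R.~M. Karp}, {\em Reducibility among combinatorial problems}, in Complexity of
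Computer Computations, Plenum, New York, 1972, pp.~85--103.

\bibitem{LR}
{\sc K.~Lang and S.~Rao}, {\em A flow-based method for improving the expansion or
conductance of graph cuts}, in Proc. IPCO, 2004.

\bibitem{OPS}
{\sc J.~B. Orlin, A.~P. Punnen, and A.~S. Schulz}, {\em Approximate local search in
combinatorial optimization}, SIAM J. Comput., 33 (2004), pp.~1201--1214.

\bibitem{SY}
{\sc A.~A. Sch\"affer and M.~Yannakakis}, {\em Simple local search problems that
are hard to solve}, SIAM J. Comput., 20 (1991), pp.~56--87.

\bibitem{Sch}
{\sc A.~Schrijver}, {\em A combinatorial algorithm minimizing submodular functions
in strongly polynomial time}, J. Combin. Theory Ser. B, 80 (2000), pp.~346--355.

\bibitem{SV}
{\sc A.~Skopalik and B.~V\"ocking}, {\em Inapproximability of pure Nash
equilibria}, in Proc. STOC, 2008.

\bibitem{SF}
{\sc Z.~Svitkina and L.~Fleischer}, {\em Submodular approximation: Sampling-based
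algorithms and lower bounds}, SIAM J. Comput., 40 (2011), pp.~1715--1737.

\bibitem{Ye}
{\sc Y.~Ye}, {\em On the complexity of approximating a KKT point of quadratic
programming}, Math. Program., 80 (1998), pp.~195--211.

\end{thebibliography}
\end{document}
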